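# Coordinate descent and consistent clustering of normal mixtures

Claude

*Autonomous unpublished manuscript*

Hard and Fuzzy c-Means, classification likelihood and EM apply grouped coordinate descent to criteria that charge each observation a function of its distances to the prototypes. We determine which such criteria are Fisher consistent for the means of a mixture of $c$ normal densities in $R^s$. Distances are measured in the norms of the component covariances, and the criteria need satisfy only mild regularity and growth conditions. Suppose $s\ge2$, and either $c\ge3$ or the two covariances are not proportional. Then the log-likelihood is, up to two constants, the only consistent criterion. If a penalty on the prototypes is allowed, the consistent criteria are exactly the sums of a criterion of Bregman type and one of kernel type. Both statements fail in all remaining cases. Finally, for $s\ge2$, $c\ge3$ and a common covariance, no smooth consistent criterion of c-means type improves on the order of EM's local population rate as collinear means merge.

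KEY WORDS: Clustering, Coordinate descent, EM algorithm, Fuzzy c-Means, Fisher consistency, Radon transform.

## 1. Introduction

We take up two questions. Which objective functions for clustering recover the means of a normal mixture? Can any of them be minimized much faster than the likelihood?

Grouped coordinate descent (GCD) minimizes a function $J(U,v)$ of memberships $U$ and prototypes $v$ by repeating the steps

$$U\leftarrow\operatorname*{argmin}_U J(U,v),\qquad v\leftarrow\operatorname*{argmin}_v J(U,v).\tag{1.1}$$

Bezdek, Hathaway, Howard and Wilson (1986) showed that Hard and Fuzzy c-Means, the method of Sclove (1983) and EM are all of this form. They judged such methods on two counts, the meaning of the solutions and the ease of computing them. EM estimates the parameters of a mixture, but it is slow when the components overlap, Redner and Walker (1984). Since $J$ can be chosen in so many ways, one may hope for a choice that does well on both counts.

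Particular choices are known to be biased. For classification likelihood see Bryant and Williamson (1978) and Bryant (1991), and for Fuzzy c-Means see Hathaway and Bezdek (1986). Serov, Balanov and Bendory (2026) study the likelihood with a misspecified variance. These works analyze given criteria, whereas here the criterion is the unknown.

The closest uniqueness theorem we know is that of Bernardo (1979): the logarithm is essentially the only proper scoring rule that depends only on the density at the observed point. Its proof varies the true density freely. Here the true density has finitely many parameters and the loss is an arbitrary function of $c$ distances. The answer then depends on $s$, $c$ and the covariances, through the condition

**(A)** $s\ge2$, and either $c\ge3$, or $c=2$ and the two covariance matrices are not proportional.

Section 2 defines the criteria and the notion of consistency. Section 3 classifies the consistent criteria under (A), deduces that the likelihood is the only one without a penalty, and shows that (A) is necessary. Section 4 applies the classification to rates of convergence, and Section 5 discusses the scope of the results.

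## 2. Criteria in clustering and mixture decomposition

Fix $c\ge2$, proportions $\alpha_i>0$ with sum one, and positive definite $s\times s$ matrices $\Sigma_i$. For $y=(y_1,\dots,y_c)\in R^{cs}$ put

$$d_i(y)=y_i^T\Sigma_i^{-1}y_i,\qquad p_i(y_i)=a_ie^{-d_i/2},\qquad P(y)=\sum_{i=1}^c p_i(y_i),\qquad r(y)=\min_i|y_i|,\tag{2.1}$$

where $a_i=\alpha_i\det(2\pi\Sigma_i)^{-1/2}$. Let $\bar a=\sum a_i$ and $d=(d_1,\dots,d_c)$. For $x\in R^s$ and $v\in R^{cs}$ write $x-v$ for $(x-v_1,\dots,x-v_c)$. The mixture density with means $\mu$ is $p(x;\mu)=P(x-\mu)$. Let $O$ be the set of $v$ whose blocks $v_i$ are distinct. The letters $C$ and $N$ denote constants that may change from line to line.

For data $x_1,\dots,x_n$ consider

$$J(U,v)=\sum_{k=1}^n W\big(u_k,d(x_k-v)\big)+nR(v),\tag{2.2}$$

where $u_k$ is the membership vector of $x_k$ and $R$ is a penalty. Minimizing over the $u_k$ and dividing by $n$ leaves

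$$M_n(v)=\frac1n\sum_{k=1}^n f(x_k-v)+R(v),\qquad f(y)=\Phi(d(y)),\tag{2.3}$$

with $\Phi(d)=\min_uW(u,d)$. We work directly with (2.3).

A *criterion* is a pair $(f,R)$ with the following properties. The function $R$ is $C^1$ on $O$. The function $f=\Phi(d)$ is locally Lipschitz on $R^{cs}$, is strictly differentiable almost everywhere, and satisfies

$$|f(y)|+|\nabla f(y)|\le C(1+r(y))^N\quad\text{a.e.}\tag{2.4}$$

Thus the cost of a point is controlled by its distance to the nearest prototype. Strict differentiability at $y$ means that the first order expansion holds for pairs of points tending to $y$. It holds a.e. if $\Phi$ is concave or piecewise $C^1$. No symmetry or monotonicity is assumed.

A criterion is of *c-means type* if it arises from

$$W(u,d)=\sum_{i=1}^c w_i(u)d_i+w_0(u),\tag{2.5}$$

where $u$ ranges over a compact set, the $w_i$ are continuous, $w_1,\dots,w_c\ge0$, and for each $i$ some $u$ has $w_j(u)=0$ for all $j\ne0,i$. The conditions on $f$ are then automatic. Indeed $\Phi$ is concave and $-C\le\Phi\le C(1+\min d_j)$. At a minimizing $u$ we have $w_id_i\le C(1+\min d_j)$, which bounds $\nabla_if=2w_i\Sigma_i^{-1}y_i$. When $R=0$, the second step of (1.1) is the weighted mean

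$$v_i=\sum_k w_i(u_k)x_k\Big/\sum_k w_i(u_k).\tag{2.6}$$

With $u$ in the probability simplex, the standard examples are these.

| Method | $w_i(u)$ | $w_0(u)$ |
|---|---|---|
| Hard ($m=1$) and Fuzzy ($m>1$) c-Means | $u_i^m$ | $0$ |
| Sclove (1983) | $u_i/2$ | $\frac12\sum u_i\log\det(2\pi\Sigma_i)$ |
| EM, Hathaway (1986) | $u_i/2$ | $\sum u_i\log(u_i/a_i)$ |

The last line gives $f=-\log P$. Entropy regularization at any temperature, noise clustering and possibilistic clustering are also of c-means type.

For a function $h$ on $R^{cs}$ define the Radon transform

$$Th(v)=\int_{R^s}h(x-v)\,dx.$$

The population version of $M_n$ is $M(v;\mu)=\int f(x-v)p(x;\mu)\,dx+R(v)$. We call the criterion *consistent* if $v=\mu$ is a stationary point of $M(\cdot\,;\mu)$ for almost every $\mu$, that is, if

$$\nabla R=T(P\nabla f)\quad\text{a.e.}\tag{2.7}$$

This is only the first order form of Fisher consistency. The next lemma shows that it is necessary for the computed prototypes to approach the true means.

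Call $v\in O$ *stationary* for $M_n$ if, for every direction $\xi$,

$$\limsup_{v'\to v,\ t\downarrow0}\ [M_n(v'+t\xi)-M_n(v')]/t\ \ge\ 0.$$

Local minimizers are stationary. So are the fixed points of GCD in $O$ for a criterion of c-means type. At such a point $J(U,\cdot)/n$ touches $M_n$ from above with zero gradient, and we may take $v'=v-t\xi$.

LEMMA 2.1. *If a criterion is not consistent, then every $\mu$ in a set of positive measure has a neighborhood with the following property. Under independent sampling from $p(\cdot\,;\mu)$, with probability one, the neighborhood contains no stationary point of $M_n$ for all large $n$.*

Proof. By Fubini's theorem, for a.e. $\mu$ the function $f$ is strictly differentiable at $x-\mu$ for a.e. $x$. Take such a $\mu\in O$ at which (2.7) fails, and put $\ell(x,v)=f(x-v)+R(v)$. For some $\xi$, the derivative of $\ell(x,\cdot)$ at $\mu$ in direction $\xi$ has negative mean. Let $D_\rho(x)$ be the supremum of $[\ell(x,v+t\xi)-\ell(x,v)]/t$ over $|v-\mu|<\rho$ and $0<t<\rho$. For small $\rho$ these functions have a common polynomial bound, and they decrease a.e. to that derivative as $\rho\downarrow0$. Hence some $D_\rho$ has negative mean. By the strong law, $\sum_kD_\rho(x_k)<0$ for all large $n$, which excludes stationary points in $|v-\mu|<\rho$. ∎

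## 3. Consistency results for GCD

We will solve (2.7) by describing a null space of $T$. The functions involved decay only when all the blocks $y_i$ are large, so their Fourier transforms need not be analytic. We therefore use the microlocal form of Holmgren's theorem. Its use for Radon transforms goes back to Boman and Quinto (1987). Here it is applied on the Fourier side.

Recall that $(\kappa^*,y^*)$, with $y^*\neq0$, lies outside the analytic wave front set $WF_A(u)$ of a distribution $u$ if the following holds. There is a bounded sequence of compactly supported distributions $u_\nu$, all equal to $u$ on a fixed neighborhood of $\kappa^*$, such that $|\hat u_\nu(y)|\le C(C\nu/|y|)^\nu$ for $\nu=1,2,\dots$ on an open cone containing $y^*$.

THEOREM 3.1. (*Hörmander (1990), Theorem 8.5.6*) *Let $b$ be real valued and real analytic. If its restriction to $\operatorname{supp}u$ has a local maximum at $\kappa^*\in\operatorname{supp}u$, and $\nabla b(\kappa^*)\ne0$, then $(\kappa^*,\nabla b(\kappa^*))\in WF_A(u)$.*

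Call a measurable function $h$ *small* if $|h(y)|\le Ce^{-r(y)}$. Then $T|h|$ is bounded. Let $G$ be the compact group of linear maps $Qy=(Q_1y_1,\dots,Q_cy_c)$ that preserve every $d_i$. Let $\Delta_i$ denote a difference operator in the block $y_i$, with arbitrary step.

LEMMA 3.2. *Assume* (A) *and let $q=\min(c,3)$. Let $h$ be small, with $T(h\circ Q)=0$ a.e. for every $Q\in G$. Then $\Delta_{i_1}\cdots\Delta_{i_q}h=0$ a.e. for any distinct $i_1,\dots,i_q$. If $h$ is odd in some of these blocks, the corresponding differences may be omitted.*

Proof. Let $S$ be the support of the tempered distribution $\hat h$. Steps 1 to 4 show that every point of $S$ has fewer than $q$ nonzero blocks.

*Step 1: points excluded by the hypothesis.* Let $L=\{\lambda\in R^{cs}:\sum\lambda_i=0\}$. Call $\lambda\in L$ *transversal* if two of the vectors $\Sigma_i\lambda_i$ are linearly independent. Define $\Theta:G\times L\to R^{cs}$ by $\Theta(Q,\lambda)=Q^{-T}\lambda$. The maps $Q_i^{-T}$ act transitively on the level sets of $\kappa_i^T\Sigma_i\kappa_i$.

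A vector orthogonal to the image of the differential of $\Theta$ at $(I,\lambda)$ has the form $(x,\dots,x)$, with $x$ parallel to every nonzero $\Sigma_i\lambda_i$. So for transversal $\lambda$ the map $\Theta$ is a submersion at $(I,\lambda)$, and hence at every $(Q,\lambda)$. Any test function $\vartheta$ supported close to $\Theta(Q,\lambda)$ is therefore the density of the image under $\Theta$ of a measure $\chi\,dQ\,d\lambda$ with $\chi\in C_c^\infty(G\times L)$. Thus

$$\langle\hat h,\vartheta\rangle=\int_G\int h(Qy)\,\theta_Q(y)\,dy\,dQ,\qquad \theta_Q(y)=\int_L\chi(Q,\lambda)e^{-\mathrm i\lambda\cdot y}\,d\lambda.$$

The function $\theta_Q$ is constant along $L^\perp=\{(x,\dots,x)\}$ and decreases rapidly along $L$, uniformly in $Q$. The integral converges absolutely because $T|h\circ Q|$ is uniformly bounded. Integrating first along $L^\perp$ gives zero. Hence $Q^{-T}\lambda\notin S$ whenever $\lambda$ is transversal.

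*Step 2: these points include certain walls.* Fix a unit vector $\mathbf e\in R^s$. If $c=2$, choose it so that $\Sigma_1\mathbf e$ and $\Sigma_2\mathbf e$ are independent, as (A) permits. Put $t_i(z)=z^T\Sigma_iz/\mathbf e^T\Sigma_i\mathbf e$, and abbreviate $t_i(\kappa_i)$ to $t_i$. We claim that

$$\kappa\notin S\ \text{ if at least $q$ of the $t_i$ are positive and their maximum is attained at least twice.}\tag{3.1}$$

By Step 1 it suffices to find a transversal $\lambda$ with $t_i(\lambda_i)=t_i$ for all $i$. After scaling and relabeling, $1=t_1=t_2\ge t_3\ge\cdots$. For $c=2$ take $\lambda=(\mathbf e,-\mathbf e)$.

For $c\ge3$ we have $t_3>0$. Put $\lambda_i=\pm\sqrt{t_i}\,\mathbf e$ for $i\ge3$, choosing the signs one at a time so that $w=\sum_{i\ge3}\lambda_i$ equals $\beta\mathbf e$ with $|\beta|\le1$. If $\beta=0$, move $\lambda_3$ slightly along its ellipsoid. In either case $w\ne0$ and $t_1(w),t_2(w)\le1$.

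Work in a plane containing $\mathbf e$ and $w$, and consider $g(z)=t_2(z+w)-1$ on the ellipse $\Gamma=\{t_1(z)=1\}$. Since $g(\mathbf e)+g(-\mathbf e)=2t_2(w)>0$, the function $g$ is positive somewhere on $\Gamma$. The open disc $\{g<0\}$ contains $-w/2$, which lies inside $\Gamma$. Its closure contains $\pm\mathbf e-w$, and one of these lies outside $\Gamma$, because $t_1(\mathbf e-w)+t_1(-\mathbf e-w)>2$. So $g$ is also negative somewhere on $\Gamma$.

Along $\Gamma$ the function $g$ is a trigonometric polynomial of degree at most two. It has at least two zeros of odd multiplicity and at most four zeros counted with multiplicity, so it has a simple zero $\lambda_1$. The tangent to $\Gamma$ there is orthogonal to $\Sigma_1\lambda_1$ but not to $\Sigma_2(\lambda_1+w)$. Setting $\lambda_2=-\lambda_1-w$ gives a transversal $\lambda$ and proves (3.1).

*Step 3: the wave front set.* We claim that $(\kappa^*,y^*)\notin WF_A(\hat h)$ whenever all blocks of $y^*$ are nonzero. Take the standard cutoffs $\chi_\nu$ of Hörmander (1990), Section 8.4. They are supported in a fixed ball, equal one on a fixed neighborhood of $\kappa^*$, and satisfy $|\partial^{\beta+\gamma}\chi_\nu|\le C_\gamma(C_\gamma\nu)^{|\beta|}$ for $|\beta|\le\nu$. Hence

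$$\int|\hat\chi_\nu|\le C,\qquad\int_{|z|>\rho}|\hat\chi_\nu(z)|\,dz\le C(C\nu/\rho)^\nu.$$

The Fourier transform of $\chi_\nu\hat h$ is a constant times $\int\hat\chi_\nu(z)h(z-y)\,dz$. For small $\varepsilon$ the cone $r(y)>2\varepsilon|y|$ contains $y^*$. On this cone, splitting the integral at $|z|=\varepsilon|y|$ gives the bound $Ce^{-\varepsilon|y|}+C(C\nu/\varepsilon|y|)^\nu$. Since $e^{-t}\le(\nu/t)^\nu$, the claim follows.

*Step 4: a maximum argument.* Suppose $\kappa^0\in S$ has at least $q$ nonzero blocks. Relabel so that $t_1\ge t_2\ge\cdots$ at $\kappa^0$. On the closed set $S_1=\{\kappa\in S:t_1\ge t_i\text{ for all }i\}$ consider

$$b_0=t_2\cdots t_q-\varepsilon t_1^q,\qquad b=b_0+\varepsilon'\sum_{i>q}\mathbf e\cdot\kappa_i,$$

with $\varepsilon>0$ so small that $b_0(\kappa^0)>0$. For $0<\varepsilon'\le1$ the sets $S_1\cap\{b\ge0\}$ lie in one compact set. So for small $\varepsilon'$, the function $b$ attains its maximum over $S_1$ at a point $\kappa^*$ with $b_0(\kappa^*)>0$.

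At $\kappa^*$ the numbers $t_1,\dots,t_q$ are positive. By (3.1), $t_1$ is strictly the largest, so $S$ and $S_1$ agree near $\kappa^*$. Moreover every block of $\nabla b(\kappa^*)$ is nonzero. Theorem 3.1 now contradicts Step 3.

*Step 5: the differences.* The Fourier multiplier of $\Delta_{i_1}\cdots\Delta_{i_q}$ therefore vanishes on $S$. A distribution of order $\nu$ is annihilated by any smooth function whose derivatives up to order $\nu$ vanish on its support (Hörmander (1990), Theorem 2.3.3). As $\hat h$ has finite order, $\Delta_{i_1}^{\nu+1}\cdots\Delta_{i_q}^{\nu+1}h=0$ for some $\nu$.

If $g$ is bounded and $\Delta^2g=0$, where $\Delta$ has step $z$, then $g(\cdot+jz)-g=j\Delta g$ for all integers $j$, so $\Delta g=0$. Repeated use of this fact lowers every exponent to one. Finally, a function that is odd in $y_i$ and is annihilated by every $\Delta_i$ is zero, which gives the last assertion. ∎

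We can now describe all consistent criteria.

THEOREM 3.3. *Assume* (A). *A criterion $(f,R)$ is consistent if and only if*

$$f(y)=\psi(P(y))+\sum_{i=1}^cg_i(y_i),\tag{3.2a}$$

$$R(v)=\text{const}-\int\Psi(p(x;v))\,dx-\sum_{i<j}(g_i*p_j)(v_i-v_j).\tag{3.2b}$$

*Here $\psi$ is continuous on $(0,\bar a]$ and $\Psi(t)=t\psi(t)-\int_0^t\psi$. Each $g_i$ is a bounded Lipschitz function on $R^s$ that depends only on $d_i$, and*

$$g_i*p_j=g_j*p_i\quad\text{for all }i,j.\tag{3.2c}$$

*For $c=2$ one may take $g_1=g_2=0$.*

Proof. By (2.4), the product of $f$ or $\nabla f$ with $P$ or any derivative of $P$ is small. If $u$ is locally Lipschitz and $u$, $\nabla u$ are small, then $Tu$ is Lipschitz and $\nabla Tu=-T\nabla u$ a.e.

*Sufficiency.* Suppose (3.2a) and (3.2c) hold. Then $\psi(P)$ is locally Lipschitz and satisfies (2.4). Taking all $d_i$ equal gives $|\psi(t)|\le C(1+|\log t|)^N$. So $\Psi$ is well defined and $\Psi(P)$ is small. Its gradient is $P\nabla[\psi(P)]$, whence $T(P\nabla[\psi(P)])=-\nabla T\Psi(P)$. Also

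$$T(P\nabla g_i)(v)=-\sum_{j\ne i}\nabla(g_i*p_j)(v_i-v_j),\tag{3.3}$$

the term $j=i$ vanishing because $p_i\nabla g_i$ is odd. By (3.2c) and evenness, the right side of (3.2b) is a Lipschitz function with gradient $T(P\nabla f)$. Since $O$ is connected, (2.7) is equivalent to (3.2b). It remains to derive (3.2a) and (3.2c) from consistency.

*Elimination of $R$.* We have $T(P\nabla f)=-\nabla T(Pf)-T(f\nabla P)$. By (2.7), $T(f\nabla P)$ is a gradient on $O$, so its Jacobian is symmetric a.e. This says that

$$T\omega=0\ \text{ a.e.},\qquad\omega=\nabla P\,\nabla f^T-\nabla f\,\nabla P^T.\tag{3.4}$$

Write $f(y)=F(z)$ with $z_i=p_i(y_i)$, and put $\zeta=\sum z_i$. The function $F$ is continuous on $\prod(0,a_i]$ and locally Lipschitz on the open box $\prod(0,a_i)$. With subscripts on $F$ denoting derivatives, the $(i,j)$ block of $\omega$ is

$$\omega_{ij}=(F_j-F_i)\,\nabla p_i\nabla p_j^T.$$

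For $Q\in G$, the entries of $\omega_{ij}\circ Q$ are linear combinations of those of $\omega_{ij}$. For $i\ne j$ they are odd in $y_i$ and in $y_j$. So Lemma 3.2 applies to each entry, with $\Delta_i$ and $\Delta_j$ omitted.

If $c=2$, it gives $F_1=F_2$. Then $F=\psi(\zeta)$ and we are done.

*The case $c\ge3$.* The lemma shows that $F_j-F_i$ does not depend on $z_l$ for $l\ne i,j$. So $F_{jl}=F_{il}$ as distributions on the open box, for all distinct $i,j,l$. All mixed second derivatives of $F$ therefore equal one distribution $\Lambda$. Since $\partial_l\Lambda=F_{ijl}$ is symmetric in $i,j,l$, all first derivatives of $\Lambda$ agree. The slices $\zeta=\text{const}$ of the box are convex, so $\Lambda=\psi''(\zeta)$ for a distribution $\psi$ on $(0,\bar a)$. The mixed derivatives of $F-\psi(\zeta)$ vanish, and so

$$F=\psi(\zeta)+\sum_i\gamma_i(z_i).\tag{3.5}$$

Now $\gamma_j'-\gamma_i'=F_j-F_i$ is locally bounded. Averaging in $z_i$ against a test function shows that $\gamma_j'$ is locally bounded, and then so is $\psi'$. Thus all terms of (3.5) are locally Lipschitz functions.

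Put $g_i=\gamma_i(p_i)$. Fix nonzero $y_j$ for $j\ne i$ and let $y_i$ vary. Then $r(y)$ stays bounded and $P$ stays in a compact subinterval of $(0,\bar a)$. By (2.4) and (3.5), $g_i$ is bounded and Lipschitz, and it extends to $y_i=0$. Taking all $d_i$ equal shows that $\psi$ extends continuously to $\bar a$. This proves (3.2a).

The term $\psi(P)$ contributes nothing to $\omega$, so $\omega_{ij}=\nabla p_i\nabla g_j^T-\nabla g_i\nabla p_j^T$. Now (3.4) says that $g_i*p_j-g_j*p_i$ has zero Hessian. Being bounded, it is constant. Add constants to $g_2,\dots,g_c$, and subtract their sum from $\psi$, so that $g_1*p_j=g_j*p_1$ for all $j$. Then

$$p_1*(g_i*p_j-g_j*p_i)=g_1*p_i*p_j-g_1*p_j*p_i=0.$$

So the remaining constants vanish too, which is (3.2c). ∎

Both terms of (3.2a) are familiar. The first gives the separable Bregman scores, among them the density power divergences of Basu, Harris, Hjort and Jones (1998) and the integrated squared error of Scott (2001). For a common covariance, the choice $g_i=-k*p_i$, with $k$ a bounded positive definite kernel that is radial in the common norm, gives a kernel score, Gneiting and Raftery (2007). That these are Fisher consistent is well known. The new assertion is that (3.2) exhausts the possibilities.

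The methods of Section 2 have no penalty, and then only one criterion remains.

THEOREM 3.4. *Assume* (A). *A criterion $(f,0)$ is consistent if and only if*

$$f=-A\log P+B\tag{3.6}$$

*for constants $A$ and $B$. If such a criterion is nonconstant and of c-means type, then one cycle of GCD moves the prototypes exactly as EM does (with the $\alpha_i$ and $\Sigma_i$ held fixed), provided no prototype is a data point.*

Proof. Since $T\nabla P=0$, (3.6) is consistent. Conversely, suppose $T(P\nabla f)=0$, and keep the notation of the last proof. The vector $P\nabla_if=\zeta F_i\nabla p_i$ is odd in $y_i$ and transforms linearly under $G$. So Lemma 3.2 applies to its entries, with $\Delta_i$ omitted.

If $c=2$, then $\zeta F_1=\zeta\psi'(\zeta)$ does not depend on $z_2$. It is therefore constant, which gives (3.6).

If $c\ge3$, then $\partial_j\partial_l(\zeta F_i)=0$ for distinct $i,j,l$. By (3.5) this reads $(\zeta\psi')''=0$, so $\psi$ is the sum of $-A\log\zeta$ and an affine function. Absorb the affine function into the $g_i$. The logarithm contributes nothing to $T(P\nabla f)$. By (3.3) and continuity,

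$$\sum_{j\ne i}\nabla(g_i*p_j)(v_i-v_j)=0\quad\text{for all }v.$$

Each summand is odd and so vanishes at the origin. Setting $v_l=v_i$ for all $l\ne j$ gives $\nabla g_i*p_j=0$. The Fourier transform of $p_j$ has no zeros, so $g_i$ is constant. This proves (3.6).

For a criterion of c-means type, $\Phi$ is nondecreasing, so $A>0$ unless $f$ is constant. If $u$ minimizes (2.5) at $d$, then $(w_1(u),\dots,w_c(u))$ is a supergradient of $\Phi$ at $d$. When all $d_i>0$ it follows that $w_i(u)=\partial\Phi/\partial d_i=(A/2)\,p_i/P$. The constant $A/2$ cancels in (2.6), which becomes the EM update. ∎

The same conclusion holds when the proportions and covariances are estimated as well. Let them be $C^1$ functions of a parameter $\eta$ in a connected open subset of a Euclidean space.

THEOREM 3.5. *Suppose* (A) *holds for a.e. $\eta$. Let $f(y;\eta)$ be locally Lipschitz, with $(f(\cdot\,;\eta),0)$ a criterion for each $\eta$. If*

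$$\int\nabla_{(\mu,\eta)}\big[f(x-\mu;\eta)\big]\,p(x;\mu,\eta)\,dx=0\quad\text{for a.e. }(\mu,\eta),\tag{3.7}$$

*then $f(x-\mu;\eta)=-A\log p(x;\mu,\eta)+B$ with $A$ and $B$ independent of $\eta$. In particular, this applies to unrestricted normal mixtures for all $s\ge2$ and $c\ge2$.*

Proof. The $\mu$ components of (3.7) and Theorem 3.4 give $f=-A(\eta)\log P+B(\eta)$ for a.e. $\eta$. Evaluating at $y=0$ and at one fixed $y\ne0$ shows that $A$ and $B$ extend to locally Lipschitz functions. By continuity the identity then holds for all $\eta$.

The score has mean zero, so the $\eta$ components of (3.7) read $\mathcal H(\mu,\eta)\nabla A+\nabla B=0$, where $\mathcal H=-\int p\log p$. Writing $p_i$ for $p_i(x-\mu_i)$, we have

$$\mathcal H=-\sum_i\int p_i\log p_i-\sum_i\int p_i\log\Big(1+\sum_{j\ne i}p_j/p_i\Big).$$

The first sum does not depend on $\mu$. The second is positive. Since $\log(1+t)\le\sqrt t$, it is at most $\sum_{i\ne j}\int\sqrt{p_ip_j}$, which tends to zero as the means separate. So $\mathcal H$ is a nonconstant continuous function of $\mu$. Hence $\nabla A=\nabla B=0$ a.e., and $A$ and $B$ are constant. ∎

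Condition (A) cannot be weakened, even if the true means are required to be a global minimizer.

THEOREM 3.6. *Suppose* (A) *fails. There is an infinite dimensional space of smooth, compactly supported functions $f_0$ of $d$ such that $(-\log P+\varepsilon f_0,\,0)$ is consistent for every $\varepsilon$. For $\varepsilon f_0\ne0$ it has neither of the forms* (3.2a) *and* (3.6). *For small $|\varepsilon|$, depending on $f_0$, it satisfies $M(v;\mu)>M(\mu;\mu)$ whenever $p(\cdot\,;v)\ne p(\cdot\,;\mu)$.*

Proof. Either $s=1$ or $c=2$, and in both cases $\Sigma_i=\sigma_i^2\Sigma$ for a common $\Sigma$. The operator $\Lambda_i=\nabla_i^T\Sigma\nabla_i$ acts on functions of $d$ as $\sigma_i^{-2}(4d_i\,\partial^2/\partial d_i^2+2s\,\partial/\partial d_i)$. Put

$$D=\Lambda_1-\Lambda_2=(\nabla_1+\nabla_2)^T\Sigma(\nabla_1-\nabla_2)\quad\text{if }s\ge2,$$

$$D=\prod_{\epsilon\in\{\pm1\}^c}\ \sum_i\epsilon_i\frac{\partial}{\partial y_i}\quad\text{if }s=1.$$

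In either case $D$ is a nonzero homogeneous polynomial in the $\Lambda_i$. It contains the factor $\sum\nabla_i$, so $TDu=0$ for $u\in C_c^\infty(R^{cs})$.

Let $\mathcal W$ be the ring of differential operators in $d$ with polynomial coefficients, which has no zero divisors. The operators $D_j=e^{d_j/2}D^2e^{-d_j/2}$ are nonzero elements of $\mathcal W$. We use the classical Ore property: any two nonzero elements have a nonzero common right multiple. (Otherwise the $2^\nu$ words of length $\nu$ in them would be linearly independent, although they lie in a space of dimension polynomial in $\nu$.) By induction there is a nonzero $\mathcal L\in\bigcap_jD_j\mathcal W$.

Take a closed ball in $(0,\infty)^c$ that misses the hyperplanes $\sigma_i^2d_i=\sigma_j^2d_j$, $i\ne j$. Choose a test function $\chi$ supported in it with $\mathcal L\chi\ne0$, and put $f_0=(\mathcal L\chi)(d(y))$. Disjoint balls give linearly independent functions, and we take their span.

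Each $f_0$ in the span has compact support in $O$, and $p_jf_0=D^2u_j$ for some $u_j\in C_c^\infty(R^{cs})$. For a linear function $\ell(y)$ the commutator $[D,\ell]$ has constant coefficients, so

$$\ell D^2u_j=D\big(D(\ell u_j)-2[D,\ell]u_j\big).$$

Since $\nabla p_j=-\Sigma_j^{-1}y_jp_j$, it follows that

$$T(Pf_0)=0,\qquad T(f_0\nabla P)=0.\tag{3.8}$$

Therefore $T(P\nabla f_0)=0$, which gives consistency.

Suppose $f_0$ had the form (3.5). Each slice $\zeta=\text{const}$ of the open box leaves the support of $f_0$, so $\psi''=F_{12}$ would vanish. Then $f_0$ would be additive and compactly supported, hence zero. This proves the second assertion.

Let $m(v,\mu)=\int f_0(x-v)p(x;\mu)\,dx$. By (3.8), $m$ and $\nabla_\mu m$ vanish at $\mu=v$, so $|m|\le C|\mu-v|^2$. By Pinsker's inequality, the last assertion follows once we show

$$|m(v,\mu)|\le C\,\|p(\cdot\,;\mu)-p(\cdot\,;v)\|_1^2.\tag{3.9}$$

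Suppose (3.9) fails, with constants tending to infinity, along a sequence of pairs $(v,\mu)$. Then $m\ne0$ along it. After common translations and passage to a subsequence, $v\to v^*\in-\operatorname{supp}f_0\subset O$. Since $m$ is bounded, the $L^1$ distance tends to zero. So $\mu$ stays bounded, and we may assume $\mu\to\mu^*$ with $p(\cdot\,;\mu^*)=p(\cdot\,;v^*)$.

Distinct normal densities, together with their first derivatives in the means, are linearly independent. Hence $\mu^*=v^*$ after a permutation of components with equal $(\alpha_i,\Sigma_i)$, which does not change $p(\cdot\,;\mu)$. The same independence shows that the $L^1$ distance is eventually at least a fixed positive multiple of $|\mu-v|$. Together with $|m|\le C|\mu-v|^2$, this is a contradiction. ∎

## 4. Rates of convergence

Under (A) and without a penalty, a nonconstant consistent method of c-means type is EM. With a penalty there are others. For example, $\psi(t)=-t$ gives a possibilistic criterion with the repulsion $R=\frac12\int p^2$. We show that this freedom does not cure the slowness of EM.

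Let $s\ge2$ and $c\ge3$, and let the covariances be equal. After a linear change of variables they equal $I$. Consider a consistent criterion of c-means type for which $\Phi$ is nonconstant and $C^2$ on $[0,\infty)^c$, with polynomially bounded second derivatives. Then (2.7) holds throughout $O$, and $R$ is $C^2$ there.

Let $X$ have density $p(\cdot\,;\mu)$. In the population version of (1.1), the new prototypes $v'$ satisfy

$$2E\big[\Phi_i(d(X-v))(v_i'-X)\big]+\nabla_iR(v')=0,\qquad1\le i\le c.\tag{4.1}$$

Let $K$ be the derivative of the left side in $v'$ at $v=v'=\mu$, which is the Hessian of the prototype step. Let $H$ be the Hessian of $M(\cdot\,;\mu)$ at $\mu$. If $K$ is positive definite, (4.1) defines a local iteration with Jacobian $I-K^{-1}H$. Its largest eigenvalue is

$$\rho=1-\min_{\xi\ne0}\frac{\xi^TH\xi}{\xi^TK\xi}.\tag{4.2}$$

Write $\rho_{EM}$ for this number when $f=-\log P$ and $R=0$.

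THEOREM 4.1. *Under these assumptions, let $\mu_i=\delta\tau_i\mathbf e$, where $\mathbf e$ is a unit vector and $\tau_1,\dots,\tau_c$ are distinct numbers. There is a constant $C$, depending on the criterion, the $\alpha_i$ and the $\tau_i$, such that for all small $\delta>0$ at which $K$ is positive definite,*

$$1-\rho\le C\delta^{2c-2}\le C^2(1-\rho_{EM}).$$

Proof. Let $\varphi$ be the standard normal density, so $p_i=\alpha_i\varphi$. In Theorem 3.3, condition (3.2c) gives $g_i=\alpha_ig$ for a single function $g$. The functions $\psi$ and $\gamma_i$ in (3.5) are $C^2$ on their open intervals, and

$$4\Phi_{ij}=\psi''(\zeta)z_iz_j+1_{i=j}\,z_i\big(\psi'(\zeta)+\theta_i(z_i)\big),\qquad\theta_i(z)=(z\gamma_i'(z))'.\tag{4.3}$$

When all $d_i$ are equal, $z_i=\alpha_i\zeta$. The bound on $\Phi_{12}$ there gives $|\psi''(t)|\le C(1+|\log t|)^N/t^2$, and hence $|\psi'(t)|\le C(1+|\log t|)^N/t$.

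Put $b_i=1/\prod_{j\ne i}(\tau_i-\tau_j)$, so that $\sum b_i\tau_i^l=0$ for $0\le l\le c-2$. We test (4.2) with $\xi_i=\beta_i\mathbf e$, where $\beta_i=b_i/\alpha_i$.

*The numerator.* The derivative of $p(x;\mu)$ in direction $\xi$ is $\dot p=-\sum b_i\partial_{\mathbf e}\varphi(x-\mu_i)$. Differentiating the identity $\nabla_vM(\mu;\mu)=0$ gives $H=-\nabla_\mu\nabla_vM$. By (3.2a),

$$\xi^TH\xi=-\int\psi'(p)\,\dot p^2\,dx+\sum_{i,j}b_ib_j\,\partial_{\mathbf e}^2(g*\varphi)\big(\delta(\tau_i-\tau_j)\mathbf e\big).$$

For $\delta\le1$, Taylor's theorem gives $|\dot p|\le C\delta^{c-1}e^{C|x|}\varphi(x)$, while $p\ge C^{-1}e^{-C|x|}\varphi(x)$. So the integral is $O(\delta^{2c-2})$. The sum is also $O(\delta^{2c-2})$, because $g*\varphi$ is smooth and $\sum b_ib_j(\tau_i-\tau_j)^l=0$ for $l\le2c-3$.

*The denominator.* With $y=X-\mu$,

$$\xi^T(K-H)\xi=-4E\sum_{i,j}\beta_i\beta_j\,\Phi_{ij}(d(y))\,(\mathbf e\cdot y_i)(\mathbf e\cdot y_j).$$

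This has a limit as $\delta\to0$, and the limit is nonnegative because $\Phi$ is concave. Suppose it is zero. Then $\sum_j\Phi_{ij}\beta_j=0$ wherever all $d_i$ are equal and positive. At such points $\sum z_j\beta_j=\zeta\sum b_j=0$. Since no $\beta_i$ vanishes, (4.3) gives

$$\theta_i(\alpha_it)=-\psi'(t)\qquad\text{for }0<t<\bar a\text{ and all }i.$$

Now take $z_1=\alpha_1t$ and $z_2=\alpha_2t$, and leave the other $z_i$ free. Apply the negative semidefinite form (4.3) to the vector $(1/z_1,-1/z_2,0,\dots,0)$. This gives $\psi'(\zeta)\le\psi'(t)$. As $c\ge3$, the sum $\zeta$ ranges over a neighborhood of $t$, so $\psi''(t)=0$.

This holds for every $t$, so (4.3) vanishes identically. Then $\Phi$ is affine, and by (2.4) it is constant, contrary to assumption. The limit is therefore positive, and $\xi^TK\xi$ is bounded away from zero for small $\delta$. The first inequality follows.

*The rate of EM.* Here $\xi^TK\xi=\sum\alpha_i|\xi_i|^2$ and $\xi^TH\xi=\int\dot p^2/p$ for every direction $\xi$. Normalize $\xi$ by $\xi^TK\xi=1$, and take $\mathbf e$ to be the first coordinate vector. The vector polynomial

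$$\ell(t)=\sum_ib_i\xi_i\prod_{j\ne i}(t-\delta\tau_j)$$

has bounded coefficients, and $\ell(\delta\tau_i)=\delta^{c-1}\xi_i$. With superscripts denoting coordinates, put

$$\tilde q(x)=\int_0^{x^{(1)}}\ell^{(1)}(t)\,dt+\sum_{l\ge2}x^{(l)}\ell^{(l)}(x^{(1)}).$$

Then $\nabla\tilde q(\mu_i)=\delta^{c-1}\xi_i$. Convolution with $\varphi$ is invertible on polynomials of degree at most $c$, so $\tilde q=q*\varphi$ for a polynomial $q$ with bounded coefficients. Hence

$$\int q\,\dot p=\sum_i\alpha_i\,\xi_i\cdot\nabla\tilde q(\mu_i)=\delta^{c-1}.$$

By the Cauchy–Schwarz inequality, $\delta^{2c-2}\le E[q(X)^2]\,\xi^TH\xi\le C\,\xi^TH\xi$. This is the second inequality. ∎

## 5. Closing remarks

Under (A), no choice of fuzzifier, membership regularizer or transformation of the distances produces a new consistent criterion without a penalty. Every unpenalized criterion other than (3.6) has a set of mixtures, of positive measure, on which its stationary points stay away from the true means however large the sample. This includes every nonconstant bounded criterion. So bounding the cost of outliers is compatible with consistency only when a penalty of the form (3.2b) is added. In the setting of Section 4 such a penalty improves $1-\rho$ over its value for EM by at most a constant factor.

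The results have limits. They do not bound the size of the bias, which may be negligible for well separated components. They concern distances matched to the component covariances, and observations that interact only through the parameters. Objectives that couple the memberships of different observations, such as the entropic transport loss studied by Mena (2026), lie outside (2.2). Finally, the criteria of Theorem 3.6 need not be concave in $d$. We do not know whether a consistent unpenalized criterion of c-means type other than (3.6) exists when (A) fails.
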